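# A Short Proof of the Regret Bound for Time-Decaying Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-decaying bandit, arms enter the candidate set over time, and the mean of an arm's Bernoulli reward is a constant plus an unknown combination of $d\ge1$ known functions of its age. Komiyama and Qin proposed time-decaying UCB for this problem and stated a high-probability regret bound. The usual route to such a bound builds confidence ellipsoids by Gaussian integration and requires all of them to hold at once. We give a short proof that needs neither step. Expanding two squares yields a potential of mean at most one, and a small multiple of this potential pays for any failure of a confidence bound. The only probabilistic inequalities used are Hoeffding's lemma and Markov's inequality. For every instance fixed before the run, we obtain the stated bound with its exact constants and its stated tuning, which does not know the total number of arms.

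## 1 Introduction

The multi-armed bandit (MAB) problem is a standard model for recommendation: a system shows one item to each visitor and learns only whether that item was clicked. On a news site, fresh items keep arriving while older ones lose their appeal. Komiyama and Qin [9] modeled this by giving each arm its own linear model in features of its age. Their main theorem bounds the regret of their algorithm, time-decaying UCB, by an explicit quantity of order $\tilde O(\sqrt{Kn})$ for $K$ arms and $n$ rounds. They defer the proof to a full version, which we have not seen.

The simplest argument we know for bounds of this form is that of Abbasi-Yadkori et al. [1], also presented in [10, Chapters 19 and 20]. It integrates a family of supermartingales against a Gaussian density, makes the result uniform in time by a stopping argument, and splits the estimation error into noise and bias. This produces one confidence ellipsoid per arm. A union bound over the arms and a determinant estimate then bound the regret.

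This argument does not quite match the theorem of [9]. The union bound calls for the confidence level $\delta/K$, whereas the algorithm divides $\delta$ only by the size of a candidate set it has already seen. If arms arrive one at a time, the levels at their arrival times add up to $\delta(1+\frac12+\dots+\frac1K)$.

In this work, we allow confidence bounds to fail and add the cost of each failure to the regret. For an arm of age $\tau$, the expected cost is at most $\delta/(6\sqrt\tau)$. These costs sum to $O(\delta\sqrt{Kn})$, so one application of Markov's inequality finishes the proof.

Our contribution thus has two parts. (1) We verify the underlying supermartingale by a direct one-step calculation, with no integration and no separate bias term. (2) We replace the stopping argument and the union bound by a deterministic inequality, which also covers the tuning stated in [9].

## 2 Problem Setup

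We use the model of [9]. In round $t=1,\dots,n$, a finite nonempty set $\mathcal K_t$ of arms is available. Let $\mathcal K_{all}=\bigcup_t\mathcal K_t$ and $K=|\mathcal K_{all}|$. Arm $i$ first appears in round $t_i$, and its *age* in round $t$ is $\tau_{i,t}=t-t_i+1$. Arms may also leave the set.

There are $d\ge1$ known functions $f_1,\dots,f_d$, and we write $D=d+1$. The context and the mean reward of an arm $i\in\mathcal K_t$ are
$$x_{i,t}=(1,f_1(t-t_i),\dots,f_d(t-t_i))^\top,\qquad \mu_{i,t}=x_{i,t}^\top\theta_i\in[0,1],$$
where $\theta_i\in\mathbb R^D$ is unknown, $\|\theta_i\|\le S$ and $\|x_{i,t}\|\le L$. The first coordinate forces $L\ge1$. The system selects $I_t\in\mathcal K_t$ and receives a reward $r_t$ which, given the past and $I_t$, is Bernoulli with mean $\mu_{I_t,t}$.

The instance, meaning the sets $\mathcal K_t$, the functions $f_k$ and the weights $\theta_i$, is fixed before the run. Hence we may fix a nonrandom optimal arm $i^*(t)\in\arg\max_{i\in\mathcal K_t}\mu_{i,t}$ for each round. The regret is
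$$\mathrm R(n)=\sum_{t=1}^n\big(\mu_{i^*(t),t}-\mu_{I_t,t}\big).$$

## 3 Algorithm

Time-decaying UCB runs one ridge regression per arm. Write $\|x\|_A=\sqrt{x^\top Ax}$, and let
$$A_{i,t}=\mathbf I_D+\sum_{s<t:\,I_s=i}x_{i,s}x_{i,s}^\top,\qquad b_{i,t}=\sum_{s<t:\,I_s=i}r_sx_{i,s}.$$

**Algorithm 1 (Time-decaying UCB [9]).** In round $t$, compute for every $i\in\mathcal K_t$ the estimate, width and index
$$\hat\mu_{i,t}=x_{i,t}^\top A_{i,t}^{-1}b_{i,t},\qquad w_{i,t}=\|x_{i,t}\|_{A_{i,t}^{-1}},\qquad g_{i,t}=\hat\mu_{i,t}+a(\tau_{i,t})\,w_{i,t},$$
and select an arm of largest index.

The exploration function prescribed in [9] is
$$a(s)=C(s,\delta/|\mathcal K_s|),\qquad\text{where}\quad C(s,\varepsilon)=\frac12\sqrt{D\log\frac{1+sL^2}{\varepsilon}}+S. \tag{1}$$
Put $\beta=C(n,\delta/K)$. All we use about this choice is that
$$C(\tau_{i,t},\delta)\le a(\tau_{i,t})\le\beta. \tag{2}$$
The proof therefore applies equally if the multiplier is read as $C(\tau_{i,t},\delta/|\mathcal K_t|)$ or $C(t,\delta/|\mathcal K_t|)$, or is tuned with $\delta/K$.

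## 4 Regret Bound

The following is Theorem 1 of [9].

**Theorem 1.** *In the setting of Section 2, let $\delta\in(0,1)$ and run Algorithm 1 with the tuning (1). With probability at least $1-\delta$,*
$$\mathrm R(n)\le B:=2\,C(n,\delta/K)\sqrt{Kn(d+1)(L^2+1)\log\Big(1+\frac{nL^2}{d+1}\Big)}.$$

We use Hoeffding's lemma [8]: if $r\in[0,1]$ has mean $\mu$, then $\mathbb E\,e^{\lambda(r-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$. We also use the identity $\det(A\pm xx^\top)=(1\pm\|x\|_{A^{-1}}^2)\det A$ for positive definite $A$.

For each arm, define the error vector, its squared norm, and the potential:
$$u_{i,t}=b_{i,t}-A_{i,t}\theta_i,\qquad Q_{i,t}=\|u_{i,t}\|^2_{A_{i,t}^{-1}},\qquad M_{i,t}=\frac{\exp(2Q_{i,t}-2S^2)}{\sqrt{\det A_{i,t}}}.$$

**Lemma 1.** *For each arm $i$, the sequence $(M_{i,t})_t$ is a supermartingale, and $\mathbb E\,M_{i,t}\le1$.*

*Proof.* Initially $A_{i,1}=\mathbf I_D$ and $u_{i,1}=-\theta_i$, so $M_{i,1}\le1$. The potential changes only when arm $i$ is selected. Condition on the past and on $I_t=i$, drop the subscripts, and mark updated quantities with a prime. Thus $A'=A+xx^\top$ and $u'=u+(r-\mu)x$.

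Center the reward at one half by setting $\sigma=r-\frac12$ and $m=\mu-\frac12$, so that $\sigma^2=\frac14$. The quantities
$$z=(A')^{-1}(u-mx),\qquad p=x^\top z,\qquad h=x^\top(A')^{-1}x$$
do not depend on $r$. We have $u'=A'z+\sigma x$ and $u=Az+(p+m)x$. Expanding the two squared norms gives
$$Q'=z^\top Az+p^2+2\sigma p+h/4,\qquad Q\ge z^\top Az+2(p+m)p.$$
Hence $Q'-Q\le2p(r-\mu)-p^2+h/4$. Since $\det A=(1-h)\det A'\le e^{-h}\det A'$, it follows that
$$M'\le M\exp\big(4p(r-\mu)-2p^2\big).$$
By Hoeffding's lemma, the last factor has conditional mean at most one. ∎

The next lemma is a confidence bound that holds for every outcome.

**Lemma 2.** *For all $i\in\mathcal K_t$, $s\ge\tau_{i,t}$ and $\varepsilon\in(0,1]$,*
$$|\hat\mu_{i,t}-\mu_{i,t}|\le C(s,\varepsilon)\,w_{i,t}+\frac{\varepsilon M_{i,t}}{6\sqrt s}.$$

*Proof.* Drop the subscripts, and put $c=C(s,\varepsilon)$ and $T=1+sL^2$. Note that $4ec\ge2e\sqrt{2\log2}>6$. From $Q-c^2\ge2c(\sqrt Q-c)$ and $e^y\ge ey$ we get
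$$\sqrt Q-c\le\frac{e^{2Q-2c^2}}{4ec}\le\frac{M\sqrt{\det A}}6\Big(\frac\varepsilon T\Big)^{D/2},$$
where the second step uses $2c^2\ge2S^2+\frac D2\log(T/\varepsilon)$.

The arm has been selected fewer than $s$ times, so every eigenvalue of $A$ is at most $T$. As $w^2\le L^2/\lambda_{\min}(A)$, the smallest eigenvalue cancels in the product
$$w^2\det A\le L^2\,T^{D-1}\le T^D/s.$$
By Cauchy–Schwarz and the two displays,
$$|\hat\mu-\mu|=|x^\top A^{-1}u|\le w\sqrt Q\le cw+\frac{\varepsilon^{D/2}M}{6\sqrt s}.$$
Finally, $\varepsilon^{D/2}\le\varepsilon$ because $D\ge2$. ∎

*Proof of Theorem 1.* Write $w_t=w_{I_t,t}$. Apply Lemma 2 to the optimal arm with $(s,\varepsilon)=(\tau_{i^*(t),t},\delta)$, and to the selected arm with $(s,\varepsilon)=(n,\delta/K)$. By (2),
$$\mu_{i^*(t),t}\le g_{i^*(t),t}+\frac{\delta M_{i^*(t),t}}{6\sqrt{\tau_{i^*(t),t}}},\qquad g_{I_t,t}\le\mu_{I_t,t}+2\beta w_t+\frac{\delta M_{I_t,t}}{6K\sqrt n}.$$
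Since $g_{i^*(t),t}\le g_{I_t,t}$, summing over the rounds gives
$$\mathrm R(n)\le2\beta\sum_{t=1}^nw_t+\frac{\delta Z}6,\qquad Z=\sum_{t=1}^n\Big(\frac{M_{i^*(t),t}}{\sqrt{\tau_{i^*(t),t}}}+\sum_{i\in\mathcal K_t}\frac{M_{i,t}}{K\sqrt n}\Big). \tag{3}$$

*The widths.* Let $\Lambda=D\log(1+nL^2/D)$, so that $B=2\beta\sqrt{Kn(1+L^2)\Lambda}$. Round $t$ multiplies the determinant of the selected arm by $1+w_t^2$. Each $A_{i,n+1}$ has trace at most $D+nL^2$, so $\log\det A_{i,n+1}\le\Lambda$ by the AM–GM inequality. Therefore $\sum_t\log(1+w_t^2)\le K\Lambda$. We now use the elementary bound
$$\log(1+y)\ge\frac y{1+y/2}\qquad(y\ge0). \tag{4}$$
As $1+w_t^2/2\le1+L^2/2\le\frac34(1+L^2)$, it gives $\sum_tw_t^2\le\frac34(1+L^2)K\Lambda$. By Cauchy–Schwarz,
$$2\beta\sum_{t=1}^nw_t\le\frac{\sqrt3}2B\le\frac78B. \tag{5}$$

*The failures.* Let $n_i$ be the number of rounds with $i^*(t)=i$. The ages of arm $i$ in these rounds are distinct positive integers, so their inverse square roots sum to at most $2\sqrt{n_i}$. Since $i^*(t)$ is nonrandom and $\sum_in_i=n$, Lemma 1 gives
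$$\mathbb E\,Z\le\sum_i2\sqrt{n_i}+\sqrt n\le3\sqrt{Kn}.$$
By Markov's inequality, $\delta Z\le3\sqrt{Kn}$ with probability at least $1-\delta$. On this event, (3) and (5) yield
$$\mathrm R(n)\le\tfrac78B+\tfrac12\sqrt{Kn}. \tag{6}$$

*The constant.* We have $2\beta\ge\sqrt\Lambda$, and (4) gives $\Lambda\ge D\log(1+n/D)\ge4n/(n+4)$. Hence
$$B\ge\Lambda\sqrt{2Kn}\ge\frac{5n}{n+4}\sqrt{Kn}.$$
If $n\ge16$, then $B\ge4\sqrt{Kn}$, and (6) gives $\mathrm R(n)\le B$. If $1\le n\le16$, then $n+4\le5\sqrt n$, so $B\ge n\ge\mathrm R(n)$. ∎

## 5 Comparison

In this section, we compare the proof with earlier arguments and discuss its assumptions. Nothing here is needed for Theorem 1.

**Earlier Ideas:** Up to normalization and the centering of the Gaussian, $M_{i,t}$ is the mixture supermartingale of [1]. Lemma 1 is thus a direct verification of an essentially known fact. Dani et al. [7] already tracked $Q_{i,t}$ round by round, using Freedman's inequality and obtaining a larger radius. Our vector $\theta+z=(A')^{-1}(b+x/2)$ is the ridge estimate after a fictitious reward of one half, which is the device of the Vovk–Azoury–Warmuth forecaster [4,11]. Online regression has been used to derive concentration bounds in [2] and, recently, by Chen et al. [6]. Inequality (5) is the standard determinant argument [1,7].

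Charging the expected shortfall of the optimal arm's index to the regret is familiar from the analysis of MOSS ([3] and [10, Chapter 9]). The eigenvalue cancellation in Lemma 2 makes this affordable here, and we have not seen that lemma elsewhere. Ben Yahmed et al. [5] also analyze linear UCB without valid confidence sets, but they require a smooth, strongly convex action set.

**Proof Comparison:** The standard argument applies directly when the multiplier is $C(\tau_{i,t},\delta/K)$, which requires knowing $K$. For that easier statement, Lemma 1 alone replaces the family of supermartingales, the Gaussian integral and the noise–bias split. Indeed, the usual maximal inequality and union bound give $M_{i,t}\le K/\delta$ for all $i,t$ with probability at least $1-\delta$. Taking logarithms gives $Q_{i,t}\le C(\tau_{i,t},\delta/K)^2$ for $i\in\mathcal K_t$, and so $\mathrm R(n)\le2\beta\sum_tw_t\le B$.

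Lemma 2 removes the maximal inequality and the union bound as well, and reaches the tuning (1). In return, we use the boundedness of the rewards, whereas [1] allows general sub-Gaussian noise.

**Assumptions:** That the instance is fixed in advance is used in bounding $\mathbb E\,Z$. We make no claim about candidate sets that react to the observed rewards.

The condition $d\ge1$ says that the model has at least one decaying function, and the theorem is false without it. To see this, let $d=0$, and take two permanent arms with means $0.5$ and $0.45$. Set $L=1$, $S=\frac12$, $n=N^3$ and $\delta=2^{-N-2}$ with $N$ large. Then $a(t)=(\frac12+o(1))\sqrt{N\log2}$ uniformly in $t\le n$.

With probability $2^{-N}$, the first $N$ rewards of the better arm are zero. Its index after $N$ selections is then $a(t)/\sqrt{N+1}<0.42$. Independently, by Hoeffding's inequality, with probability at least $\frac12$ the first $k$ rewards of the other arm sum to at least $0.45k-\sqrt{k\log n}$ for every $k\le n$. This keeps its index at least $0.45$. So with probability greater than $\delta$, the regret is at least $0.05(N^3-N)$, while $B=O(N^2\sqrt{\log N})$.

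## 6 Conclusion

We have proved the regret bound of time-decaying UCB, with its original constants and tuning, from a one-step calculation and a confidence bound that carries its own failure cost. Two questions remain: (1) whether the same tuning suffices when arrivals adapt to past rewards, and (2) whether Lemma 2 has an equally simple analogue for nonlinear click models.
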